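\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\title{The Exact Worst-Case Rate of Penalized Sieve Estimators\\ in High-Dimensional Tensor Product Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhang and Simon estimate a smooth function of $D$ out of $d$ features by applying the lasso to a sieve of cosine products. Their guarantee requires the joint density of all $d$ features to be bounded above and below. We determine how far the guarantee can be sharpened and how far the requirement can be relaxed. Suppose that $D$ is fixed, the noise is Gaussian, $n\le d\le\exp(n^{1/4})$, and only the $k$-dimensional marginal densities are bounded above and below, for some $k\ge D$. Over a ball of the first-order tensor product Sobolev space, the worst-case squared prediction error of the best-tuned estimator has order
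\[
\Big(\frac{\log d\,\log^{D-1}n}{n}\Big)^{2/3}+\sqrt{\frac{\log d}{n}}\;\frac{\log^{D-1}(ek)}{k}.
\]
The lower bound holds simultaneously for all penalty levels and all sieves of polynomial size, so it covers data-driven tuning. Up to logarithms, the estimator therefore keeps the rate $n^{-2/3}$ if and only if marginals of about $n^{1/6}$ features are controlled. We obtain the corresponding rate for every smoothness $s>1/2$.
\end{abstract}

\section{Introduction}

When a regression function is estimated from many features, the guarantee for a method rests on two kinds of assumptions. One kind concerns the function, for example that it is smooth and involves few features. The other concerns the distribution of the features, and it is usually harder to assess.

Zhang and Simon \cite{ZS} proposed a simple method for sparse versions of the tensor product models of Lin \cite{Lin}. It lists products of univariate cosines in a suitable order, truncates the list, and runs the lasso. With $n$ observations and $D$ active features out of $d$, they bound the squared prediction error by
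\begin{equation}\label{eq:ZS}
O_p\Big(\log d\,\log n\,\big(\log^{D-1}n/n\big)^{2/3}\Big).
\end{equation}
They assume that the joint density of all the features is bounded above and away from zero. If these bounds are to hold uniformly in $d$, this is a strong form of near independence. Since the regression function involves only $D$ features, one might hope that bounds on low-dimensional marginals would be enough.

In this paper we find the exact worst-case rate of this estimator when only the $k$-dimensional marginals are bounded, for every $k$ between $D$ and $d$. We work with fixed $D$, Gaussian noise, $n\le d\le\exp(n^{1/4})$, and sieves of size polynomial in $d$. There are three main consequences. First, under the original assumption $k=d$, the bound \eqref{eq:ZS} can be divided by $(\log d)^{1/3}\log n$, and no tuning does better. Second, for fixed $k$ the rate is $\sqrt{\log d/n}$, however smooth the class of functions and however close to uniform the marginals. Third, the faster rate is recovered precisely when $k$ reaches $n^{1/6}$, up to explicit logarithms. These limits belong to the estimator: least squares combined with subset selection does better and needs only $k=D$.

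\textbf{Notation:} Vectors are written in bold, and $\bx^l$ is the $l$-th entry of $\bx$. The uniform distribution on a cube is denoted by $\nu$. We write $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on parameters that are declared fixed. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in all other quantities.

\section{Sparse Tensor Product Models and Sieve Estimators}

We observe i.i.d.\ pairs $(\bX_i,Y_i)$ with $Y_i=f^0(\bX_i)+\epsilon_i$. The feature vector has distribution $\rho$ on $[0,1]^d$, and $\epsilon_i$ is standard normal and independent of $\bX_i$. For $\bj\in\{1,2,\dots\}^d$ put
\[
\phi_1=1,\qquad \phi_j(x)=\sqrt2\cos((j-1)\pi x)\ \ (j\ge2),\qquad \psi_\bj(\bx)=\prod_{l=1}^d\phi_{\bj^l}(\bx^l),\qquad c_\bj=\prod_{l=1}^d\bj^l .
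\]
Throughout, $s>1/2$, $Q>0$, $U>1$, integers $D'\ge D\ge1$, and $A\ge D'+1$ are fixed. We use two conditions.
\begin{itemize}
\item[(\textbf{Sp})] The function $f^0=\sum_\bj\beta^0_\bj\psi_\bj$ depends on at most $D$ coordinates, and $\sum_\bj c_\bj^{2s}(\beta^0_\bj)^2\le Q^2$.
\item[(\textbf{M}$_k$)] Every $k$-dimensional marginal of $\rho$ has a density with values in $[1/U,U]$.
\end{itemize}
For $s=1$, (Sp) describes a ball in the sparse model of \cite{ZS}, up to an equivalent norm. Their design assumption is (M$_d$). Condition (M$_k$) implies the same bounds for all marginals of lower dimension.

The sieve is built as in \cite{ZS}. List the functions $\psi_\bj$ that have at most $D'$ nonconstant factors in nondecreasing order of $c_\bj$, with any fixed rule for ties. Call the list $\psi_1,\psi_2,\dots$ and write $f_\beta=\sum_j\beta_j\psi_j$. The penalized sieve estimator is $\hat f_{J,\lambda}=f_{\hat\beta}$, where
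\begin{equation}\label{eq:lasso}
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^J}\ \|Y-f_\beta\|_n^2+\lambda\|\beta\|_1 .
\end{equation}
We call $(J,\lambda)$ \emph{admissible} if $J\le(nd)^A$ and $\lambda>0$, or if $J\le n$ and $\lambda=0$. The second case is the least-squares sieve estimator. Our statements apply to every minimizer of \eqref{eq:lasso}.

\section{The Worst-Case Rate of Penalized Sieve Estimators}

Define
\begin{equation}\label{eq:rate}
\lambda_0=\sqrt{\frac{\log(nd)}{n}},\qquad
R=\big(\lambda_0^2\log^{D-1}n\big)^{\frac{2s}{2s+1}}+\lambda_0\,\frac{\log^{s(D-1)}(ek)}{k^{2s-1}} .
\end{equation}

\begin{theorem}\label{th:upper}
Let $D\le k\le d\le\exp(n^{1/4})$, and assume (Sp) and (M$_k$). Take $\lambda=K\lambda_0$ for a sufficiently large fixed $K$. Take $J\le(nd)^A$ large enough that the sieve contains every listed function with $c_\bj\le n^{1/(2s+1)}$. Then, with high probability,
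\[
\|\hat f_{J,\lambda}-f^0\|_\rho^2\le CR .
\]
\end{theorem}

The tuning does not depend on $k$. For $s=1$ it allows the sieve size $Cd^{D'}n^{1/3}\log^{D'-1}n$ of \cite{ZS}. Our main result is that no other tuning improves on it.

\begin{theorem}\label{th:lower}
Let $n\le d\le\exp(n^{1/4})$ and $D\le k\le d$. For all large $n$ there are a function $f^0$ satisfying (Sp) and a distribution $\rho$ satisfying (M$_k$) such that, with high probability,
\[
\inf_{(J,\lambda)\ \mathrm{admissible}}\ \|\hat f_{J,\lambda}-f^0\|_\rho^2\ \ge\ cR .
\]
When $k=d$, the distribution $\rho$ is uniform. The same lower bound holds if $\|\beta\|_1$ in \eqref{eq:lasso} is replaced by $\sum_\bj c_\bj^{\gamma}|\beta_\bj|$ for a fixed $\gamma\ge0$.
\end{theorem}

The infimum is taken after the data are observed. The theorem therefore covers cross-validation, and even tuning that uses $f^0$ and $\rho$. It is a worst-case statement, in that $f^0$ and $\rho$ depend on $(n,d,k)$. We make no claim of sharpness for $d<n$.

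For $d\ge n$, the two terms of $R$ have the same order when $k$ is of order
\[
k_n=(n/\log d)^{\frac1{4s+2}}(\log n)^{\frac{s(D-1)}{2s+1}} .
\]
Controlling more than $k_n$ features brings no further gain, and controlling $o(k_n)$ features gives a strictly slower rate. For bounded $k$ we have $R\asymp\sqrt{\log d/n}$ for every $s$. The estimator then misses the $n^{-1/2}$ benchmark for semiparametric applications that is discussed in \cite{ZS}.

Neither term is forced by the statistical problem. We record a routine bound of the additive form familiar from \cite{RWY,YT}.

\begin{proposition}\label{prop:subset}
Under (Sp) and (M$_D$), there is an estimator $\tilde f$, computed from $\binom dD$ least-squares sieve fits, with
\[
\|\tilde f-f^0\|_\rho^2=O_p\Big(\big(\log^{D-1}n/n\big)^{\frac{2s}{2s+1}}+\log d/n\Big)
\]
uniformly in $d$, $f^0$ and $\rho$.
\end{proposition}

For $s=1$, in the range of Theorem~\ref{th:lower}, the penalized sieve estimator thus loses a factor $(\log d)^{2/3}$ even for independent uniform features. For bounded $k$ it loses $n^{1/6}$, up to logarithms.

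For $k=d$, Theorem~\ref{th:upper} is a standard application of lasso oracle inequalities \cite{BRT}, and upper bounds with the same power of $\log d$ are known for additive models \cite{MGB}. Lower bounds of order $n^{-1/2}$ for the lasso in sparse linear models are due to Foygel and Srebro \cite{FS} and Dalalyan, Hebiri and Lederer \cite{DHL}. Zhang, Wainwright and Jordan \cite{ZWJ} extended them to coordinate-separable penalties, for in-sample error and without the factor $\sqrt{\log d}$. Pathak and Ma \cite{PM} proved design-dependent suboptimality under data-driven tuning, and Bellec \cite{Bellec} bounded the in-sample error from below for both small and large penalties. The counterexamples in this literature choose the columns of the design matrix freely. Here the columns are prescribed functions of the features, and the law of the features must obey (M$_k$). Within these constraints, our bounds on the out-of-sample error match for every $k$, including the logarithms.

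\subsection{Key Technical Step: Comparing Norms}

The upper bound rests on the following inequality.

\begin{theorem}\label{th:compare}
Assume (M$_k$). Let $h=\sum_ih_i$ be a finite sum of bounded measurable functions, each depending on at most $r$ coordinates, and put $L=\sum_i\|h_i\|_\infty$. Then
\[
\|h\|_\nu\le C(r,U)\big(\|h\|_\rho+L/k\big).
\]
\end{theorem}

The usual way to pass from sparse vectors to all vectors is Maurey's sampling argument, as in the transfer principle of \cite{Oliveira}. Here it gives the remainder $L/\sqrt k$, and for $s=1$ it would require $k$ to be about $n^{1/3}$. The remainder $L/k$ yields a compatibility condition for all sets of $ck^2$ sieve functions, with interactions of any fixed order. Other verifications of such conditions impose global structure on $\rho$, such as a Gaussian copula \cite{GZ}.

To see how this produces \eqref{eq:rate}, define for $N\ge1$
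\[
V(N)=N\log^{D-1}(eN),\qquad b(N)=N^{-s}\sqrt{V(N)} .
\]
At most $V(N)$ basis functions of the active features have $c_\bj\le N$, and the remaining coefficients of $f^0$ have $\ell_1$ norm at most $Cb(N)$. Define $N_n$ and $N_k$ by
\begin{equation}\label{eq:res}
N_n^{2s}V(N_n)=\lambda_0^{-2},\qquad V(N_k)=k^2 .
\end{equation}
The noise limits the estimator to resolution $N_n$, and the design limits it to resolution $N_k$. Beyond the smaller of the two, the error is $\lambda_0$ times the $\ell_1$ norm of the coefficients. Indeed, we show in Appendix~\ref{app:cross} that
\begin{equation}\label{eq:Rb}
R\asymp\lambda_0\,b\big(\min(N_n,N_k)\big).
\end{equation}

\section{A Least Favorable Example}\label{sec:example}

We now describe the pair $(f^0,\rho)$ in Theorem~\ref{th:lower}. It starts from a bounded function that is as expensive as possible for the penalty.

\begin{lemma}\label{lem:flat}
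For every $N\ge3\cdot2^D$ there is a function $g=\sum_\bj g_\bj\psi_\bj$ on $[0,1]^D$ with $\|g\|_\infty\le1$ and
\[
c\sqrt{V(N)}\le G:=\sum_\bj|g_\bj|\le\sqrt{V(N)},
\]
such that $\max(2,cN)\le c_\bj\le N$ whenever $g_\bj\ne0$.
\end{lemma}

Regard $g$ as a function of the first $D$ features. We call the next $m=\lfloor d/3\rfloor$ features \emph{proxies}, and denote their index set by $I$. The remaining features are called \emph{null}. Put
\[
\eta=\frac{1-1/U}{4k},\qquad j_\star=\lceil4D'N\rceil,\qquad \psi_\star(\bx)=\phi_{j_\star}(\bx^1).
\]
Let $\rho'$ have density $\prod_{l\in I}\{1+\eta g(\bx)\phi_2(\bx^l)\}$, and define
\begin{equation}\label{eq:example}
\rho=\omega\nu+(1-\omega)\rho',\qquad f^0=\alpha\big(g+\sqrt\omega\,\psi_\star\big).
\end{equation}
Let $c_\star=Q/\{2(5D')^s\}$, and let $\kappa>0$ be a small constant to be chosen last. The remaining parameters are as follows.
\begin{itemize}
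\item[(\textbf{I})] If $N_k\le N_n$, take $N=C_\star N_k$, where the constant $C_\star\ge3\cdot2^D$ is so large that $\eta G\ge12$. This is possible because $V(N)\ge C_\star k^2$. Take $\alpha=c_\star N^{-s}$ and $\omega=\kappa\lambda_0G/\alpha$.
\item[(\textbf{II})] If $N_k>N_n$, take $N=N_n$, $\alpha=\kappa\lambda_0G$ and $\omega=1$. The design is then uniform.
\end{itemize}

In case (I), each proxy carries a faint copy of $g$. Under $\rho'$, the function
\begin{equation}\label{eq:fstar}
f_{\beta^*}(\bx)=\frac{\alpha}{\eta m}\sum_{l\in I}\phi_2(\bx^l)
\end{equation}
is very close to $\alpha g$, and its penalty is at least twelve times smaller. The estimator is drawn away from the true coefficients, and it pays for this on the fraction $\omega$ of the population where the proxies carry no information. In case (II) the true coefficients are too small to survive the penalty, and we set $\beta^*=0$. In both cases, lowering $\lambda$ makes the estimator fit noise. Shortening the sieve makes it miss the term $\psi_\star$.

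\appendix
\section*{Supplementary Material}

\section{Norm Comparison under Marginal Density Bounds}

In this section we prove Theorem~\ref{th:compare}. We first show that, under $\nu$, a sum in which no coordinate is influential has light tails. We then condition on the influential coordinates and test $\rho$ against high powers of $1\pm th$. Let $B_i$ be a set of at most $r$ coordinates on which $h_i$ depends. Write $\bx^{v\to t}$ for $\bx$ with its $v$-th entry replaced by $t$.

We use the following consequence of \cite[Theorem~2]{BBLM}. If $Z$ is a bounded function of $\bX\sim\nu$, then for $p\ge2$
\begin{equation}\label{eq:BBLM}
\|(Z-EZ)_+\|_p\le\sqrt{3p}\,\big\|\mathcal V_Z^{1/2}\big\|_p,\qquad
\mathcal V_Z(\bx)=\sum_v\int_0^1\big(Z(\bx)-Z(\bx^{v\to t})\big)_+^2\,dt .
\end{equation}
We apply this to $h$ and then to the length of its discrete gradient. This device comes from second-order concentration inequalities \cite{AW,GS}.

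\begin{lemma}\label{lem:moment}
Suppose that $\sum_{i:v\in B_i}\|h_i\|_\infty\le\delta$ for every coordinate $v$, and that $\tau=\|h\|_\nu>0$. Then, under $\nu$,
\[
\|h\|_p\le C_r\big(\sqrt p\,\tau+p\,\delta\big),\qquad p\ge2 .
\]
Hence for each $a>0$ there are $c,C$, depending only on $a$ and $r$, such that $\delta\le c\tau$ implies $E_\nu\exp(a|h|/\tau)\le C$.
\end{lemma}

\begin{proof}
Let $H_v(\bx)\in L_2[0,1]$ be the function $t\mapsto h(\bx)-h(\bx^{v\to t})$, and put $W^2=\sum_v\|H_v\|^2$. Applying \eqref{eq:BBLM} to $\pm h$ gives $\|h-Eh\|_p\le2\sqrt{3p}\,\|W\|_p$. The expansion of $h$ involves only those $\psi_\bj$ with at most $r$ nonconstant factors, so Parseval's identity gives $EW^2\le2r\tau^2$.

Put $M_{vw}=\sum_{i:v,w\in B_i}\|h_i\|_\infty$. This matrix is symmetric and nonnegative with row sums at most $r\delta$, so its operator norm is at most $r\delta$. Changing coordinate $w$ moves $H_v$ by at most $4M_{vw}$ in norm. If $W(\bx)>0$, let $u$ be the unit vector with entries $\|H_v(\bx)\|/W(\bx)$. By Cauchy--Schwarz,
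\[
W(\bx)-W(\bx^{w\to t})\le\frac1{W(\bx)}\sum_v\big\langle H_v(\bx),H_v(\bx)-H_v(\bx^{w\to t})\big\rangle\le4(Mu)_w .
\]
Thus $\mathcal V_W\le16r^2\delta^2$, and this also holds where $W=0$. A second application of \eqref{eq:BBLM} gives $\|W\|_p\le\sqrt{2r}\,\tau+4r\delta\sqrt{3p}$, which proves the moment bound.

For $p\ge2$, the $p$-th term of the exponential series has expectation at most $(2aC_r)^p\{p^{p/2}+(p\delta/\tau)^p\}/p!$. These terms have a bounded sum once $2aC_re\,\delta/\tau\le1/2$.
\end{proof}

The next argument uses sums of nonnegative functions of few coordinates. Such sums also serve as certificates of positivity in linear programming hierarchies \cite{CLRS}.

\begin{proof}[Proof of Theorem~\ref{th:compare}]
Since $\|h\|_\nu\le L$, we may assume $k\ge8r$ and $L>0$. Put $\delta=2rL/k$, and let $B$ be the set of coordinates $v$ with $\sum_{i:v\in B_i}\|h_i\|_\infty>\delta$. Then $|B|\le k/2$.

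Fix the value $z$ of the coordinates in $B$. Let $h_z$ be the resulting function of the other coordinates, and let $\rho_z$ be their conditional law. For almost every $z$, all marginals of $\rho_z$ of dimension at most $k/2$ have densities in $[U^{-2},U^2]$. Put $\tau=\|h_z\|_\nu$. We claim that, for a large enough $C_1=C_1(r,U)$,
\begin{equation}\label{eq:claim}
\tau\ge C_1L/k\quad\Longrightarrow\quad\|h_z\|_{\rho_z}\ge c\tau .
\end{equation}

Let $q=\lfloor k/(4r)\rfloor\ge2$, $a=4U$ and $t=a/(q\tau)$. If $C_1\ge8ra$, then $tL\le1$. In that case
\[
1\pm th=(1-tL)+t\sum_i\big(\|h_i\|_\infty\pm h_i\big)
\]
is a sum of nonnegative functions of at most $r$ coordinates each. Define
\[
F=\tfrac12\big\{(1+th_z)^q+(1-th_z)^q\big\}.
\]
Both $F$ and $F^2$ are sums of nonnegative functions of at most $2qr\le k/2$ coordinates each. Their expectations under $\rho_z$ and $\nu$ therefore differ by a factor of at most $U^2$. The binomial theorem gives
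\[
\frac{a^2h_z^2}{4\tau^2}\le\binom q2t^2h_z^2\le F\le\exp(a|h_z|/\tau).
\]
It follows that $E_{\rho_z}F\ge a^2/(4U^2)=4$. Moreover $\delta/\tau\le2r/C_1$, so for large $C_1$ Lemma~\ref{lem:moment} applies to $h_z$ and gives $E_{\rho_z}F^2\le C$. By Cauchy--Schwarz,
\[
2\le E_{\rho_z}\big[F\,1\{F\ge2\}\big]\le\{C\rho_z(F\ge2)\}^{1/2}.
\]
On the event $F\ge2$ we have $|h_z|\ge\tau(\log2)/a$. This proves \eqref{eq:claim}.

Hence $\|h_z\|_\nu^2\le C(\|h_z\|_{\rho_z}^2+L^2/k^2)$ for almost every $z$. We integrate against the marginal of $\rho$ on $B$, whose density is at least $1/U$, to finish the proof.
\end{proof}

\section{Hyperbolic Crosses and Bounded Polynomials}\label{app:cross}

In this section the indices $\bj$ have $D$ entries. We first collect the counting estimates, and then construct the function $g$.

\subsection{Counting and the Form of the Rate}

Summing over the last $D-1$ entries gives $\#\{\bj:c_\bj\le N\}\le N(\sum_{j\le N}1/j)^{D-1}\le V(N)$. Since $2s>1$,
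\[
\sum_{c_\bj\ge N}c_\bj^{-2s}\le\sum_{i\ge0}V(2^{i+1}N)(2^iN)^{-2s}\le Cb(N)^2 .
\]
Under (Sp), Cauchy--Schwarz now gives
\begin{equation}\label{eq:tail}
\sum_{c_\bj\ge N}|\beta^0_\bj|\le Cb(N),\qquad\text{and in particular}\qquad\|\beta^0\|_1\le C .
\end{equation}
For $N'\ge N\ge1$ we have $b(N')\le Cb(N)$, and $b(N')\asymp b(N)$ if $N'/N$ is bounded. When $\log d\le n^{1/4}$, definition \eqref{eq:res} gives $\log N_n\asymp\log n$ and $N_k\asymp k^2/\log^{D-1}(ek)$. Therefore
\[
\lambda_0b(N_n)=\lambda_0^2V(N_n)=N_n^{-2s}\asymp(\lambda_0^2\log^{D-1}n)^{\frac{2s}{2s+1}},\qquad
b(N_k)=kN_k^{-s}\asymp\frac{\log^{s(D-1)}(ek)}{k^{2s-1}} .
\]
This proves \eqref{eq:Rb}. It also shows that
\begin{equation}\label{eq:sizes}
R\le C\lambda_0,\qquad\lambda_0^2=o(R),\qquad V(N_n)=o(n).
\end{equation}

\subsection{Construction of the Function $g$}

A product of Rudin--Shapiro polynomials is extremal for a single box of frequencies. A hyperbolic cross contains about $\log^{D-1}N$ boxes of different shapes. We join them by a partition of unity, so that their supremum norms do not add up.

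\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Use the angles $\theta_l=\pi\bx^l$. For a trigonometric polynomial $P$, let $\|P\|_W$ be the sum of the moduli of its coefficients in the exponential basis. The Rudin--Shapiro construction \cite{Rudin} gives, for each integer $a\ge0$, signs such that
\[
P_a(\theta)=2^{-(a+1)/2}\sum_{2^a\le j<2^{a+1}}\pm\cos(j\theta)
\]
satisfies $|P_a|\le1$. Clearly $\|P_a\|_W=2^{(a-1)/2}$.

There are $M=M(p)=\binom{p+D-1}{D-1}$ vectors $\ba$ of $D$ nonnegative integers with sum $p$. Take the largest $p\ge0$ with $3M2^{p+D}\le N$. Then $M2^p\asymp N$ and $M\asymp\log^{D-1}(eN)$.

The normalized Fej\'er kernel $\Phi(\theta)=|M^{-1}\sum_{j=0}^{M-1}e^{ij\theta}|^2$ satisfies $\Phi(0)=1$ and $\sum_{l=0}^{M-1}\Phi(\theta-2\pi l/M)=1$. Consider the $M$ functions $\{\Phi(\theta-2\pi l/M)+\Phi(\theta+2\pi l/M)\}/2$. They are even and nonnegative, have degree less than $M$, and sum to one. Each has supremum at least $1/2$, and hence $W$-norm at least $1/2$. Label them $\chi_\ba$ and set
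\[
g=\sum_\ba\chi_\ba(\theta_1)\,P_{\ba^1}(3M\theta_1)\prod_{l=2}^DP_{\ba^l}(\theta_l).
\]
Then $|g|\le1$. Since $g$ is even in each angle, it is a finite combination of the $\psi_\bj$.

Every frequency in $\theta_1$ has the form $3Mj+j'$ with $|j'|<M$, and it determines both $j$ and $j'$. No two terms in the expansion of $g$ therefore share a frequency vector. Consequently
\[
G\ge2^{-D/2}\|g\|_W\ge2^{-D/2}\cdot\frac M2\,2^{(p-D)/2}\ge c\sqrt{MN}\ge c\sqrt{V(N)} .
\]
Every index that occurs satisfies $2M2^p\le c_\bj\le3M2^{p+D}\le N$. Finally, $G\le\sqrt{V(N)}\,\|g\|_\nu\le\sqrt{V(N)}$.
\end{proof}

\section{Proofs of the Upper Bounds}

The listed functions are bounded by $2^{D'/2}$. Gaussian tail bounds, Hoeffding's inequality and a union bound show that, for any $\rho$, with high probability
\begin{equation}\label{eq:event}
|\langle\epsilon,\psi_j\rangle_n|\le C_0\lambda_0,\qquad
|\langle\psi_j,\psi_{j'}\rangle_n-\langle\psi_j,\psi_{j'}\rangle_\rho|\le C_0\lambda_0
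\qquad\text{for all }j,j'\le(nd)^A .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\bar\beta$ be the restriction of $\beta^0$ to the sieve. Put $\hat f=\hat f_{J,\lambda}$, $\Delta=\hat\beta-\bar\beta$ and $e_n=\|f_{\bar\beta}-f^0\|_n^2$. The function $f_{\bar\beta}-f^0$ depends on at most $D\le k$ coordinates, so
\[
\|f_{\bar\beta}-f^0\|_\rho^2\le UQ^2n^{-2s/(2s+1)}.
\]
It is also bounded, by \eqref{eq:tail}. Chebyshev's inequality then gives $e_n\le Cn^{-2s/(2s+1)}=o(\lambda_0)$ with high probability. We work on this event and on \eqref{eq:event}.

Let $K\ge4C_0$. Comparing the objective at $\hat\beta$ and $\bar\beta$ gives, for every set $S$ of sieve indices,
\begin{equation}\label{eq:basic}
\|\hat f-f^0\|_n^2+\frac\lambda2\|\Delta\|_1\le e_n+2\lambda\|\Delta_S\|_1+2\lambda\|\bar\beta_{S^c}\|_1 .
\end{equation}
Taking $S=\emptyset$ shows that $\|\Delta\|_1\le C_1$, where $C_1$ does not depend on $K$. By \eqref{eq:event},
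\[
\|f_\Delta\|_\rho^2\le\|f_\Delta\|_n^2+C_0\lambda_0\|\Delta\|_1^2\le2\|\hat f-f^0\|_n^2+2e_n+C_0C_1\lambda_0\|\Delta\|_1 .
\]
If also $K\ge2C_0C_1$, we can combine this with \eqref{eq:basic} to get
\begin{equation}\label{eq:basic2}
\frac12\|f_\Delta\|_\rho^2+\frac\lambda4\|\Delta\|_1\le2e_n+2\lambda\|\Delta_S\|_1+2\lambda\|\bar\beta_{S^c}\|_1 .
\end{equation}
Theorem~\ref{th:compare} gives $\|\Delta\|_2=\|f_\Delta\|_\nu\le C_2(\|f_\Delta\|_\rho+\|\Delta\|_1/k)$. If $|S|\le k^2/(8C_2)^2$, it follows that
\[
2\lambda\|\Delta_S\|_1\le2\lambda\sqrt{|S|}\,\|\Delta\|_2\le\frac14\|f_\Delta\|_\rho^2+4C_2^2\lambda^2|S|+\frac\lambda4\|\Delta\|_1 .
\]
For such $S$, \eqref{eq:basic2} yields $\|f_\Delta\|_\rho^2\le C(e_n+\lambda_0^2|S|+\lambda_0\|\bar\beta_{S^c}\|_1)$.

Take $N=\max\{1,c\min(N_n,N_k)\}$ with a small $c$. Let $S$ consist of the sieve indices that involve only active features and have $c_\bj<N$. Either $S$ is empty or $|S|\le V(N)\le ck^2$, so the restriction on $|S|$ holds. Since $N\le N_n$, we have $\lambda_0^2V(N)\le\lambda_0b(N)$. Now \eqref{eq:tail} and \eqref{eq:Rb} give $\|f_\Delta\|_\rho^2\le CR$, and the triangle inequality completes the proof.
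\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subset}]
Let $N=(n/\log^{D-1}n)^{1/(2s+1)}$. For each set of $D$ features, use half of the sample to fit least squares on their basis functions with $c_\bj\le N$. Clip each fit at a constant that bounds all functions satisfying (Sp).

Consider a set containing the active features. Its population Gram matrix has eigenvalues in $[1/U,U]$. The empirical Gram matrix differs from it by $O_p(V(N)/\sqrt n)=o_p(1)$ in Frobenius norm. The usual bias and variance bounds for a projection show that this fit has squared error $O_p(N^{-2s}+V(N)/n)$, which is the first term of the claimed rate.

Let $\tilde f$ be the fit with the smallest squared loss on the other $n'$ observations. For a candidate with error function $u$, the excess loss is $\ell=u(\bX)^2-2\epsilon u(\bX)$. Since $u$ is bounded,
\[
E\exp(-\ell/4)=E\exp(-u(\bX)^2/8)\le\exp(-c\|u\|_\rho^2).
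\]
With probability at least $1-e^{-x}$, every candidate therefore satisfies $c\|u\|_\rho^2\le\bar\ell/4+(D\log d+x)/n'$, where $\bar\ell$ is its average excess loss. The selected $\bar\ell$ is at most that of the fit considered above, which is $O_p(\|u\|_\rho^2+1/n)$.
\end{proof}

\section{Proof of the Lower Bound}

We prove Theorem~\ref{th:lower} in three steps. We verify the population properties of the example, identify an event of high probability, and show that every tuning fails on that event.

We treat the penalty $\lambda\sum_\bj u_\bj|\beta_\bj|$ with $u_\bj=(c_\bj/2)^\gamma$. After rescaling $\lambda$, this covers both assertions of the theorem. The functions $\phi_2(\bx^l)$ have weight one. In the notation of Section~\ref{sec:example}, let $S$ be the support of $\beta^0$, and put
\[
T=\|\beta^0\|_1,\qquad w=f^0-f_{\beta^*},\qquad\Gamma=\omega\alpha^2=\kappa\lambda_0\alpha G .
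\]
The last equality holds in both cases (I) and (II). By Lemma~\ref{lem:flat},
\begin{equation}\label{eq:T}
\alpha G\le T\le C\alpha G,\qquad|S|\le V(N)+1\le CG^2,\qquad1\le\min_Su_\bj\le\max_Su_\bj\le C\min_Su_\bj .
\end{equation}

\subsection{Population Properties of the Example}

\begin{lemma}\label{lem:pop}
For every sufficiently small fixed $\kappa$ and all large $n$, the following hold.
\begin{itemize}
\item[(i)] We have $\omega\le1$ and $\Gamma\asymp R$, and the pair \eqref{eq:example} satisfies (Sp) and (M$_k$).
\item[(ii)] In $L_2(\rho)$, the function $\psi_\star$ has norm one and is orthogonal to every other listed $\psi_\bj$ with $c_\bj\le j_\star$.
\item[(iii)] We have $\|\beta^*\|_1\le T/12$, $\|w\|_\infty\le CT$, $T^2/n=o(\Gamma)$, and $\|w\|_\rho^2\le(2+o(1))\Gamma$.
\item[(iv)] If $f_\Delta$ is a combination of at most $2n$ listed functions, then
\[
\|f_\Delta\|_\rho^2\ge\omega\|\Delta\|_2^2\qquad\text{and}\qquad\|f_\Delta\|_\rho^2\ge c\|\Delta\|_1^2/n .
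\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) In both cases $N\le CN_n$, so $\lambda_0GN^s\le C$. For small $\kappa$ this gives $\omega\le1$ in case (I), and $\alpha\le c_\star N^{-s}$ in case (II). The ellipsoid norm of $f^0$ is then at most $\alpha(N^s+j_\star^s)\le Q$. We have $\Gamma\asymp\lambda_0b(N_k)$ in case (I) and $\Gamma\asymp\lambda_0^2V(N_n)$ in case (II). Hence $\Gamma\asymp R$ by \eqref{eq:Rb}.

Integrating a proxy out of the density of $\rho'$ removes its factor. Every $k$-dimensional marginal density of $\rho'$ therefore lies between $(1-\sqrt2\eta)^k\ge1/U$ and $(1+\sqrt2\eta)^k\le U$. Mixing with $\nu$ preserves these bounds.

(ii) Under $\rho'$ the non-proxy features are independent and uniform. Given these features, the proxies are independent, $\phi_2(\bX^l)$ has mean $\eta g$, and $\phi_j(\bX^l)$ has mean zero for $j\ge3$. The claim is immediate under $\nu$, and also under $\rho'$ if $\psi_\bj$ involves no proxy.

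If $\psi_\bj$ involves a proxy, then $\bj^1\le j_\star/2$. Its conditional mean under $\rho'$ is a cosine polynomial whose degree in $\bx^1$ is at most $j_\star/2-1+D'N<j_\star-1$. This polynomial is orthogonal to $\psi_\star$.

(iii) In case (I), $\|\beta^*\|_1=\alpha/\eta\le\alpha G/12\le T/12$. In case (II), $\beta^*=0$. The bound on $\|w\|_\infty$ follows. Since $T\le C$ and $\Gamma\asymp\lambda_0T$, we have $T^2/(n\Gamma)\le C/(n\lambda_0)\to0$.

The squared norm of $\alpha g-f_{\beta^*}$ under $\nu$ is at most $\alpha^2+\|\beta^*\|_1^2/m$. In case (I), its squared norm under $\rho'$ is at most $2\|\beta^*\|_1^2/m$, by conditional independence. By (ii), the term $\alpha\sqrt\omega\,\psi_\star$ adds exactly $\Gamma$. Hence $\|w\|_\rho^2\le2\Gamma+2T^2/m$, and $m\ge cn$.

(iv) The first inequality holds because $\rho\ge\omega\nu$. The second holds under $\nu$ by Cauchy--Schwarz. It remains to prove it under $\rho'$ in case (I), where $\eta G\le C$.

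Obtain $\tilde\psi_\bj$ from $\psi_\bj$ by replacing every proxy factor $\phi_2(\bx^l)$ with $\phi_2(\bx^l)-\eta g$. All nonconstant proxy factors are now conditionally centered. Each proxy has conditional density at least $1/2$, so the conditional covariance matrix of $(\phi_j(\bX^l))_{j\ge2}$ dominates half the identity. Terms involving different sets of proxies are conditionally orthogonal. Taking tensor products and integrating over the non-proxy features gives
\begin{equation}\label{eq:riesz}
\Big\|\sum_\bj\tilde\Delta_\bj\tilde\psi_\bj\Big\|_{\rho'}^2\ge2^{-D'}\|\tilde\Delta\|_2^2
\end{equation}
for every finite sum whose terms involve at most $D'$ proxies each.

Write $f_\Delta$ in this form, by substituting $\phi_2=(\phi_2-\eta g)+\eta g$ in its proxy factors and expanding the products with $g$ in cosines. Multiplication by $\eta g$ increases the $\ell_1$ norm of cosine coefficients by a factor of at most $2^D\eta G\le C$. Let the superscript $(q)$ select the indices that involve exactly $q$ proxies. Each use of the summand $\eta g$ removes a proxy, so
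\[
\|\tilde\Delta^{(q)}-\Delta^{(q)}\|_1\le C\sum_{q'>q}\|\Delta^{(q')}\|_1 .
\]
Restricting to the support of $\Delta$, which has at most $2n$ elements, we obtain
\[
\|\Delta^{(q)}\|_1\le\sqrt{2n}\,\|\tilde\Delta\|_2+C\sum_{q'>q}\|\Delta^{(q')}\|_1 .
\]
Downward induction from $q=D'$ gives $\|\Delta\|_1\le C\sqrt n\,\|\tilde\Delta\|_2$. Together with \eqref{eq:riesz}, this proves the claim.
\end{proof}

\subsection{An Event of High Probability}

Let $\xi=Y-\hat f_{J,\lambda}\in\mathbb R^n$ be the residual vector. The optimality conditions state that
\begin{equation}\label{eq:KKT}
\langle\xi,\psi_j\rangle_n=\tfrac12\lambda u_jz_j,\qquad|z_j|\le1,\qquad z_j\hat\beta_j=|\hat\beta_j|\qquad(j\le J).
\end{equation}
They imply the familiar identity $\xi=\Pi_{J,\lambda}(Y)$. Here $\Pi_{J,\lambda}$ is the Euclidean projection onto the symmetric convex set $\{y:|\langle y,\psi_j\rangle_n|\le\lambda u_j/2\text{ for }j\le J\}$. Below we use Sudakov's minoration and Gaussian concentration in their standard forms \cite{BLM}.

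\begin{lemma}\label{lem:event}
Let $M=\lceil n^{3/4}\rceil$. There is an absolute constant $\kappa_0>0$ such that, with high probability, \eqref{eq:event} and the following statements all hold.
\begin{itemize}
\item[(a)] There is a sum $v$ of $M$ functions $\phi_2(\bx^l)$ with $\langle v,\epsilon\rangle_n\ge\kappa_0M\lambda_0$ and $\|v\|_n^2\le24M$.
\item[(b)] $\|w\|_n^2\le3\Gamma$.
\item[(c)] $\langle\Pi_{J,\lambda}(\epsilon),w\rangle_n\le\Gamma$ for all $J\le(nd)^A$ and all $\lambda\ge\kappa_0\lambda_0$.
\item[(d)] For every admissible $(J,\lambda)$, every minimizer has at most $n$ nonzero entries.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The null features are independent and uniform under $\rho$. For large $n$ we can choose $M$ disjoint blocks of them, each of size $\lceil d^{1/5}\rceil$. Consider the sums $v$ that take one function $\phi_2(\bx^l)$ from each block. There are at most $d^M\le e^{2n}$ such sums. Each is sub-Gaussian with variance proxy $2M$, so $E\exp(v^2/(8M))\le\sqrt2$. It follows that $P(\|v\|_n^2>24M)\le2^{n/2}e^{-3n}$. With high probability, all these sums satisfy the norm bound.

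By the second part of \eqref{eq:event}, distinct null functions $\phi_2(\bx^l)$ are at empirical distance at least one. Condition on features with these two properties. Sudakov's minoration in each block, together with $d\ge n$, gives $E\max_v\langle v,\epsilon\rangle_n\ge2\kappa_0M\lambda_0$ for an absolute $\kappa_0$. The variance of this maximum is at most $24M/n=o(M^2\lambda_0^2)$, which proves (a).

(b) By Lemma~\ref{lem:pop}(iii), $\|w\|_n^2$ has mean at most $(2+o(1))\Gamma$ and variance at most $CT^2\Gamma/n=o(\Gamma^2)$.

(c) Condition on the features and fix $(J,\lambda)$. The map $\epsilon\mapsto\langle\Pi_{J,\lambda}(\epsilon),w\rangle_n$ is odd, so it has mean zero. It is Lipschitz with constant $\|w\|_n/\sqrt n$. It therefore exceeds $t\|w\|_n$ with probability at most $\exp(-nt^2/2)$.

On \eqref{eq:event}, $\Pi_{J,\lambda}(\epsilon)=\epsilon$ for all $\lambda\ge2^{\gamma+1}C_0\lambda_0$. It suffices to treat $\lambda\in[\kappa_0\lambda_0,C\lambda_0]$. Cover this interval by a geometric grid with ratio $1+1/n$, which has $O(n)$ points. The identity $\Pi_{J,t\lambda}(t\epsilon)=t\Pi_{J,\lambda}(\epsilon)$ and nonexpansiveness give
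\[
\|\Pi_{J,t\lambda}(\epsilon)-\Pi_{J,\lambda}(\epsilon)\|_n\le2|t-1|\,\|\epsilon\|_n .
\]
A union bound over the grid and over $J$ shows that, with high probability, all the inner products in (c) are at most $C\lambda_0\|w\|_n$. By (b) and \eqref{eq:sizes}, this bound is $o(\Gamma)$.

(d) This is the general position argument of \cite{Tib}. The case $\lambda=0$ is trivial. Suppose that $\lambda>0$ and that $j_0,\dots,j_n$ are distinct indices in the support. By \eqref{eq:KKT}, $\xi$ is nonzero and is orthogonal to the sample values of the $n$ functions
\[
z_{j_i}\psi_{j_i}/u_{j_i}-z_{j_0}\psi_{j_0}/u_{j_0},\qquad i=1,\dots,n,
\]
where each $z_{j_i}$ is a sign. These functions are analytic and linearly independent. The determinant of their values at $\bX_1,\dots,\bX_n$ is thus an analytic function that is not identically zero. Since $\rho$ has a density, the determinant is almost surely nonzero, simultaneously for all choices of indices and signs. This contradicts $\xi\ne0$.
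\end{proof}

\subsection{Failure of Every Tuning}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $\kappa\le\kappa_0/32$ small enough for Lemma~\ref{lem:pop}, and work on the event of Lemma~\ref{lem:event}. Fix an admissible $(J,\lambda)$. Put $\Delta=\hat\beta-\beta^0$, extending $\hat\beta$ by zeros, and $h=f_\Delta$.

\emph{Short sieves.} Suppose that $\psi_\star$ is not in the sieve. Then all sieve functions have $c_\bj\le j_\star$, and Lemma~\ref{lem:pop}(ii) gives
\[
\|h\|_\rho^2\ge\langle h,\psi_\star\rangle_\rho^2=\omega\alpha^2=\Gamma\ge cR .
\]
In the remaining cases the sieve contains $\psi_\star$. It then contains all the terms of $f^0$ and all the functions $\phi_2(\bx^l)$. By Lemma~\ref{lem:event}(d), \eqref{eq:T} and \eqref{eq:sizes}, $\Delta$ has at most $2n$ nonzero entries, so Lemma~\ref{lem:pop}(iv) applies.

\emph{Large penalties.} Suppose that $\lambda\ge\kappa_0\lambda_0$, and let $\xi_0=\Pi_{J,\lambda}(\epsilon)$. Both $\xi$ and $\xi_0$ have inner product at most $\lambda\|\beta^*\|_1/2$, in absolute value, with $f_{\beta^*}$. Projections onto convex sets are firmly nonexpansive, so
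\[
\|\xi-\xi_0\|_n^2\le\langle\xi-\xi_0,f^0\rangle_n\le\|\xi-\xi_0\|_n\|w\|_n+\lambda\|\beta^*\|_1 .
\]
It follows that $\|\xi-\xi_0\|_n^2\le\|w\|_n^2+2\lambda\|\beta^*\|_1$, and hence that $\langle\xi-\xi_0,w\rangle_n\le\|w\|_n^2+\lambda\|\beta^*\|_1$. We also have $\Gamma\le\kappa\lambda_0T\le\lambda T/32$. Lemma~\ref{lem:event}(b) and (c) now give
\[
\langle\xi,f^0\rangle_n=\langle\xi,f_{\beta^*}\rangle_n+\langle\xi-\xi_0,w\rangle_n+\langle\xi_0,w\rangle_n
\le\tfrac32\lambda\|\beta^*\|_1+4\Gamma\le\tfrac14\lambda T .
\]
On the other hand, \eqref{eq:KKT} gives $z_j\beta_j^0\ge|\hat\beta_j|-|\Delta_j|\ge|\beta^0_j|-2|\Delta_j|$, so
\[
\langle\xi,f^0\rangle_n\ge\tfrac12\lambda\sum_{j\in S}u_j\big(|\beta_j^0|-2|\Delta_j|\big).
\]
Since $T\le\sum_Su_j|\beta^0_j|$, these two bounds imply $\sum_Su_j|\Delta_j|\ge\frac14\sum_Su_j|\beta_j^0|$. By \eqref{eq:T}, $\|\Delta_S\|_1\ge c\alpha G$. The first inequality in Lemma~\ref{lem:pop}(iv) yields
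\[
\|h\|_\rho^2\ge\omega\,\frac{\|\Delta_S\|_1^2}{|S|}\ge c\,\omega\alpha^2\ge cR .
\]

\emph{Small penalties.} Suppose that $\lambda<\kappa_0\lambda_0$. We combine the noise barrier idea of \cite{Bellec} with the observation of \cite{CL} that a sparse fit to noise has large out-of-sample error. On the sample, $h=\epsilon-\xi$. For the function $v$ in Lemma~\ref{lem:event}(a), \eqref{eq:KKT} gives
\[
\langle v,h\rangle_n\ge\kappa_0M\lambda_0-M\lambda/2\ge\kappa_0M\lambda_0/2 .
\]
Since $\|v\|_n^2\le24M$, we obtain $\|h\|_n^2\ge cM\lambda_0^2$.

In the other direction, \eqref{eq:KKT} shows that $\langle\xi,\hat f_{J,\lambda}\rangle_n\ge0$. Using \eqref{eq:event} and $T\le C$, we find
\[
\|h\|_n^2=\langle\epsilon-\xi,h\rangle_n\le\langle\epsilon,h\rangle_n+\langle\xi,f_{\beta^*}\rangle_n+\langle\epsilon-h,w\rangle_n
\le C_0\lambda_0\|\Delta\|_1+C\lambda_0+\|h\|_n\|w\|_n .
\]
Here $\|w\|_n^2\le3\Gamma\le C\lambda_0$, so $\|h\|_n^2\le C\lambda_0(1+\|\Delta\|_1)$. Because $M\lambda_0\to\infty$, the two bounds on $\|h\|_n^2$ force $\|\Delta\|_1\ge cM\lambda_0$. The second inequality in Lemma~\ref{lem:pop}(iv), followed by \eqref{eq:sizes}, gives
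\[
\|h\|_\rho^2\ge cM^2\lambda_0^2/n\ge c\sqrt n\,\lambda_0^2\ge c\lambda_0\ge cR .
\]

These three cases exhaust the admissible tunings, and neither the event nor the constants depend on the tuning. Finally, if $k=d\ge n$, then $N_k>N_n$ by \eqref{eq:sizes}. Case (II) applies, and $\rho$ is uniform.
\end{proof}

\end{document}
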